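# Robustness via distributional dynamic programming with any number of atoms

Claude

*Autonomous unpublished manuscript*

## Abstract

Distributional dynamic programming summarizes the return of a Markov decision process (MDP) by finitely many atoms. Achab and Neu (2021) proved that, with two atoms, the 2-Wasserstein projection and a "coherent" policy, the atoms are the worst-case and best-case values of a robust MDP. We prove such an interpretation for any number $N$ of atoms, any weights and any stationary policy. The uncertainty set contains an order constraint, which can be deleted when the weights are uniform. For every other fixed weight vector, deleting it can change the value and makes robust evaluation NP-hard. Finally, we determine how far the robust values are from the average values-at-risk of the true return. For the best weights common to all states, the worst-case normalized gap is of order $\min\{1,1/(N\sqrt{1-\gamma})\}$, where $\gamma$ is the discount factor.

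## 1. Introduction

We study sequential decisions in an MDP when the expected return is not a sufficient measure of performance. Classical dynamic programming (DP) computes one number per state and ignores how the return is spread around it. Distributional DP propagates the whole law of the return (Morimura et al., 2010; Bellemare et al., 2017). In practice this law is projected onto $N$ atoms after every update, so the algorithm converges to something other than the true law. What do the limiting atoms mean?

Achab and Neu (2021) answered this question for $N=2$ and the 2-Wasserstein projection. They split each state into two hidden substates and let an adversary choose the transitions between substates. For a class of policies that they call $\alpha$-coherent, the lower atom is the worst-case value of the first substate and the upper atom is the best-case value of the second. They name the atoms *Bellman average values-at-risk* (BAVaRs) and compare them, by one-sided inequalities, with the average values-at-risk (AVaRs) of the return.

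They also remark that most of their techniques extend to more atoms. Their proof of the robust interpretation, however, eliminates one atom by means of the other atom and the mean, a step specific to $N=2$. We know of no later extension of that theorem. We strengthen it in three ways.

- **All atoms, weights and policies (Theorem 7).** Every weighted partial sum of the atoms is a worst-case value, and one kernel attains all these minima. The proof compares partial sums and needs no elimination.
- **The role of the order constraint (Theorems 7 and 9).** For uniform weights the theorem holds against every adversary that is consistent with the original MDP. For any other common weights this is false, and the worst case becomes NP-hard to compute. Both statements are new already for $N=2$.
- **The size of the BAVaR–AVaR gap (Theorems 10 and 11).** Let $\Delta$ be the diameter of the support of the return. With uniform weights, the fixed point is within $\Delta/(2N\sqrt{1-\gamma})$ of the true law in the 1-Wasserstein distance. No common weights improve this order in the worst case, until it saturates at $\Delta$. The corresponding sharp rate for quantile DP is $\Delta/(N(1-\gamma))$.

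Section 2 reviews earlier work and Section 3 defines the operators. Section 4 contains the robust interpretation, and Section 5 studies the gap. Section 6 gives three exact examples, and Section 7 concludes.

**Notations.** We write $[k]=\{1,\dots,k\}$, $[0]=\emptyset$, $z_+=\max(z,0)$, and $\mathbf 1_K$ for the indicator vector of $K\subseteq[N]$. All laws on $\mathbb R$ have bounded support. For a law $\nu$ with distribution function $F_\nu$ and quantile function $F_\nu^{-1}$, let
$$L(\nu;\tau)=\int_0^\tau F_\nu^{-1}(s)\,ds .$$
The left AVaR at level $\tau$ is $L(\nu;\tau)/\tau$. The right AVaR at level $1-\tau$ is $(L(\nu;1)-L(\nu;\tau))/(1-\tau)$. The dual formulas for $L$ are recalled in Lemma 13 (Appendix A). The 1-Wasserstein and Cramér distances are given by $W_1(\nu,\mu)=\int|F_\nu-F_\mu|$ and $\ell_2^2(\nu,\mu)=\int(F_\nu-F_\mu)^2$.

## 2. Background

### 2.1 Markov decision processes

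An MDP consists of finite state and action spaces $\mathcal X$ and $\mathcal A$, a kernel $P(x'|x,a)$, rewards $r(x,a,x')$ and a discount factor $\gamma\in[0,1)$. Policies $\pi(a|x)$ are stationary and may be randomized. The return is
$$G=\sum_{t\ge0}\gamma^t r(X_t,A_t,X_{t+1}).$$
Its mean given $X_0=x$ is $V^\pi(x)$, and its law given $(X_0,A_0)=(x,a)$ is $\mu_\pi^{(x,a)}$.

The *state-action chain* $M^\pi$ is the single-action MDP with state space $\mathcal X\times\mathcal A$, transition probabilities $P(x'|x,a)\pi(a'|x')$ and rewards $r(x,a,x')$. Its return laws are the $\mu_\pi^{(x,a)}$.

### 2.2 Robust MDPs

In a robust MDP, a policy is evaluated under the least favourable kernel of an uncertainty set. DP solves this problem when the set is a product over states or over state-action pairs (Iyengar, 2005; Nilim and El Ghaoui, 2005; Wiesemann et al., 2013). For general polytopes it is NP-hard (Wiesemann et al., 2013).

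Grand-Clément et al. (2024) show that rectangularity is essentially necessary for the usual robust Bellman equation to hold for all rewards. Our sets, like that of Achab and Neu, couple the substates of a state and are not rectangular. This is no contradiction: our rewards ignore the substate, and our recursion acts on partial sums of values.

### 2.3 The distributional Bellman operator

The distributional Bellman operator $\mathcal T^\pi$ acts on families of laws $\eta=(\eta^{(x,a)})$. The law $(\mathcal T^\pi\eta)^{(x,a)}$ is that of $r(x,a,X')+\gamma Z$, where $X'\sim P(\cdot|x,a)$, $A'\sim\pi(\cdot|X')$ and $Z\sim\eta^{(X',A')}$. Its fixed point is $\mu_\pi$.

**Projected operators.** Quantile DP keeps $N$ evenly spaced quantiles (Dabney et al., 2018). Its $W_1$ error is at most $\Delta\min\{1,1/(2N(1-\gamma))\}$, and this order is attained (Bringas Miranda et al., 2026, Section 3.1). For categorical DP, Rowland et al. (2018) bound the squared Cramér error by the grid spacing divided by $1-\gamma$.

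The 2-Wasserstein projection averages the quantile function over cells. Achab (2020) used it with several atoms, and Baker (2015) showed that with equal cells it preserves the convex order. It amounts to interpolating $L(\nu;\cdot)$ linearly. For policy evaluation it is therefore the interpolation scheme of Chow et al. (2015), whose distributional form was noted by Stanko and Macek (2019). The error bound of Chow et al., for geometric grids, is linear in the logarithmic mesh and in $1/(1-\gamma)$. Their scheme rests on a decomposition of AVaR due to Pflug and Pichler (2016), which is valid for evaluation but not for optimization (Hau et al., 2023).

**Moments.** Bringas Miranda et al. (2026) avoid projections by propagating $N$ exact moments, and obtain the $W_1$ bound $6\Delta/N$. This is smaller than our $W_1$ bound when $1/(1-\gamma)>144$. It concerns a different representation and does not bound the BAVaR–AVaR gap.

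## 3. Multiatomic policy evaluation

**Definition 1 (Weights and projection).** Fix $N\ge1$. Each state $x$ has positive weights $\alpha_1(x),\dots,\alpha_N(x)$ that sum to one. The weights are *common* if they do not depend on $x$, and *uniform* if they all equal $1/N$. Put
$$\alpha_J(x)=\sum_{i\in J}\alpha_i(x),\qquad \tau_k(x)=\alpha_{[k]}(x),\qquad \Gamma_i(x)=(\tau_{i-1}(x),\tau_i(x)].$$
We call the $\Gamma_i(x)$ *cells*. The projection of a law $\nu$ at $x$ is the nondecreasing vector $m_x(\nu)\in\mathbb R^N$ with entries
$$m_x(\nu)_i=\frac1{\alpha_i(x)}\int_{\Gamma_i(x)}F_\nu^{-1}(s)\,ds .$$

For $\theta_1\le\dots\le\theta_N$, the squared 2-Wasserstein distance from $\nu$ to $\sum_i\alpha_i(x)\delta_{\theta_i}$ is $\sum_i\int_{\Gamma_i(x)}(F_\nu^{-1}-\theta_i)^2$. It is minimized at $\theta=m_x(\nu)$.

For $U:\mathcal X\to\mathbb R^N$, define the partial sums and the one-step law
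$$S_JU(x)=\sum_{i\in J}\alpha_i(x)U_i(x),\qquad S_k=S_{[k]},\qquad
\nu_U^{(x,a)}=\sum_{x',j}P(x'|x,a)\,\alpha_j(x')\,\delta_{r(x,a,x')+\gamma U_j(x')}.$$

**Definition 2 (Multiatomic Bellman operator).** For a policy $\pi$, let
$$(\mathcal B^\pi U)(x)=\sum_a\pi(a|x)\,m_x\big(\nu_U^{(x,a)}\big).$$

Applied to the chain $M^\pi$, this definition gives $\mathcal T^\pi$ followed by the projection. For $N=2$ and common weights, that is the diatomic operator of Achab and Neu. Applied to the original MDP, it projects before averaging over actions. This second version is the one that evaluates randomized policies in their robust MDP.

**Proposition 3 (Properties of $\mathcal B^\pi$).**

(i) *Fixed point.* The operator $\mathcal B^\pi$ is a $\gamma$-contraction in the supremum norm. We denote its fixed point by $\mathcal V^\pi=(V_1^\pi,\dots,V_N^\pi)$, and the fixed point for $M^\pi$ by $\mathcal Q^\pi=(Q_1^\pi,\dots,Q_N^\pi)$.

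(ii) *Partial sums.* We have $V_1^\pi\le\dots\le V_N^\pi$ and, for $0\le k\le N$,
$$S_k\mathcal V^\pi(x)=\sum_a\pi(a|x)\,L\big(\nu_{\mathcal V^\pi}^{(x,a)};\tau_k(x)\big).\tag{1}$$

(iii) *Coherent policies.* Let the weights be common. Suppose that $\pi$ is $\alpha$-coherent, meaning that $\mathcal Q^\pi(x,\cdot)$ is constant on the support of $\pi(\cdot|x)$ for every $x$. Then this constant is $\mathcal V^\pi(x)$.

*Proof.* (i) Changing $U$ by at most $c$ moves each atom of $\nu_U^{(x,a)}$ by at most $\gamma c$. Each quantile then moves by at most $\gamma c$, and so does any average of quantiles.

(ii) An average of nondecreasing vectors is nondecreasing, and $\sum_{i\le k}\alpha_i(x)m_x(\nu)_i=L(\nu;\tau_k(x))$.

(iii) Call the constant $U(x)$. The fixed point equation in $M^\pi$ reads $\mathcal Q^\pi(x,a)=m_x(\nu_U^{(x,a)})$. Averaging over $a\sim\pi(\cdot|x)$ gives $U=\mathcal B^\pi U$. ∎

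## 4. Robustness and risk measures

### 4.1 Robust MDP with $N$ substates per state

**Augmented state space.** Replace each state $x$ by substates $(x,i)$, where $i\in[N]$ is called the *mode*. Rewards and policies do not depend on modes. For a kernel $\boldsymbol P(x',j|x,i,a)$ on $\mathcal X\times[N]$, let $V^\pi_{\boldsymbol P}(x,i)$ be the ordinary value function of $\pi$.

**Definition 4 (Uncertainty sets).** The kernel $\boldsymbol P$ is *consistent* if
$$\sum_i\alpha_i(x)\boldsymbol P(x',j|x,i,a)=\alpha_j(x')P(x'|x,a)\qquad\text{for all }x,a,x',j.$$
For a consistent kernel, a set $J\subseteq[N]$ and $P(x'|x,a)>0$, put
$$\xi_J^{x,a}(x',j)=\frac{\sum_{i\in J}\alpha_i(x)\boldsymbol P(x',j|x,i,a)}{\alpha_j(x')P(x'|x,a)}.$$
The kernel is *ordered* if $\xi^{x,a}_{[k]}(x',j)$ is nonincreasing in $j$, for all $k,x,a,x'$. We write $\Lambda_\alpha$ for the set of consistent kernels and $\Upsilon_\alpha\subseteq\Lambda_\alpha$ for the set of ordered ones.

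Both sets are polytopes that do not depend on the rewards. If the current mode has law $\alpha(x)$, then $\xi_J^{x,a}(x',j)$ is the probability that it lies in $J$ given the next substate. The order constraint says that a lower next mode points to a lower current mode.

For $N=2$ and common weights, the constraint reads
$$\boldsymbol P(x',1|x,1,a)\ge\frac{\alpha_1}{\alpha_2}\boldsymbol P(x',2|x,1,a).$$
In that case $\Upsilon_\alpha$ is exactly the dichotomous uncertainty set of Achab and Neu.

A consistent kernel vanishes wherever $P$ does. Sums over $x'$ below are restricted to $P(x'|x,a)>0$.

**Lemma 5 (Consistent kernels).** Let $\boldsymbol P\in\Lambda_\alpha$ and $U_i(x)=V^\pi_{\boldsymbol P}(x,i)$.

(i) Start at $x$ with a random mode $I_0\sim\alpha(x)$. Then $G$ has the same law as in the original MDP, and $U_i(x)=\mathbb E[G\mid I_0=i]$. In particular $S_NU=V^\pi$.

(ii) For every $J\subseteq[N]$ we have $0\le\xi_J^{x,a}\le1$, and
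$$\alpha_J(x)=\sum_{x',j}P(x'|x,a)\,\alpha_j(x')\,\xi_J^{x,a}(x',j),\tag{2}$$
$$S_JU(x)=\sum_a\pi(a|x)\sum_{x',j}P(x'|x,a)\,\alpha_j(x')\,\xi^{x,a}_J(x',j)\,\big(r(x,a,x')+\gamma U_j(x')\big).\tag{3}$$

*Proof.* (i) Suppose that, given $(X_0,A_0,\dots,X_t)$, the mode $I_t$ has law $\alpha(X_t)$. This remains true given $A_t$, because the policy ignores modes. By consistency, $(X_{t+1},I_{t+1})$ then has conditional law $P(x'|X_t,A_t)\alpha_j(x')$. So the hypothesis holds at time $t+1$, and by induction the state-action trajectory has its original law.

(ii) We have $0\le\xi_J\le\xi_{[N]}=1$. Equation (2) holds because the rows of $\boldsymbol P$ sum to one. For (3), multiply the Bellman equation at $(x,i)$ by $\alpha_i(x)$ and sum over $i\in J$. ∎

The next construction extends the permutation kernels of Achab and Neu.

**Lemma 6 (Sorting kernel).** For every $U:\mathcal X\to\mathbb R^N$ and every $(x,a)$, there are consistent rows $\boldsymbol P(\cdot|x,i,a)$, $i\in[N]$, such that
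$$\sum_{x',j}\boldsymbol P(x',j|x,i,a)\big(r(x,a,x')+\gamma U_j(x')\big)=m_x\big(\nu_U^{(x,a)}\big)_i .$$
If $U_1\le\dots\le U_N$, these rows can be chosen ordered.

*Proof.* Sort the pairs $(x',j)$ by $r(x,a,x')+\gamma U_j(x')$, breaking ties in favour of smaller $j$. In this order, assign them consecutive intervals $E_{x',j}\subseteq(0,1]$ of lengths $P(x'|x,a)\alpha_j(x')$. Set
$$\boldsymbol P(x',j|x,i,a)=|\Gamma_i(x)\cap E_{x',j}|/\alpha_i(x).$$
Both families of intervals partition $(0,1]$, so these are consistent probability vectors. The quantile function of $\nu_U^{(x,a)}$ equals $r(x,a,x')+\gamma U_j(x')$ on $E_{x',j}$, which gives the identity.

Finally, $\xi_{[k]}^{x,a}(x',j)$ is the fraction of $E_{x',j}$ lying to the left of $\tau_k(x)$. If $U$ is sorted, then $E_{x',j}$ precedes $E_{x',j+1}$, so this fraction is nonincreasing in $j$. ∎

**Theorem 7 (Robust MDP interpretation).** Let $N$, the weights and the stationary policy $\pi$ be arbitrary.

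(i) *Realization.* There is $\boldsymbol P^\star\in\Upsilon_\alpha$ such that $V_i^\pi(x)=V^\pi_{\boldsymbol P^\star}(x,i)$ for all $x$ and $i$.

(ii) *Worst and best cases.* For all $x$ and $k$,
$$\sum_{i\le k}\alpha_i(x)V_i^\pi(x)=\min_{\boldsymbol P\in\Upsilon_\alpha}\sum_{i\le k}\alpha_i(x)V^\pi_{\boldsymbol P}(x,i),\qquad
\sum_{i>k}\alpha_i(x)V_i^\pi(x)=\max_{\boldsymbol P\in\Upsilon_\alpha}\sum_{i>k}\alpha_i(x)V^\pi_{\boldsymbol P}(x,i).$$
All these extrema are attained at $\boldsymbol P^\star$.

(iii) *Uniform weights.* If the weights are uniform, then (ii) also holds with $\Lambda_\alpha$ in place of $\Upsilon_\alpha$. Moreover, $\mathcal V^\pi(x)$ majorizes $V^\pi_{\boldsymbol P}(x,\cdot)$ for every $\boldsymbol P\in\Lambda_\alpha$:
$$\sum_{i\in J}V^\pi_{\boldsymbol P}(x,i)\ge\sum_{i\le|J|}V_i^\pi(x)\quad\text{for all }J\subseteq[N],$$
with equality for $J=[N]$.

(iv) *State-action atoms.* The same statements hold for $\mathcal Q^\pi$, with $M^\pi$ in place of the original MDP.

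*Proof.* (i) Take the ordered rows given by Lemma 6 for $U=\mathcal V^\pi$. The equation $\mathcal V^\pi=\mathcal B^\pi\mathcal V^\pi$ then says that $\mathcal V^\pi$ solves the Bellman equation of $\pi$ under $\boldsymbol P^\star$. That solution is unique.

(ii) and (iii). We treat two cases together.

- If $\boldsymbol P\in\Upsilon_\alpha$, let $\mathcal J=\{[0],[1],\dots,[N]\}$.
- If the weights are uniform and $\boldsymbol P\in\Lambda_\alpha$, let $\mathcal J$ consist of all subsets of $[N]$.

In both cases the following hold.

(a) $\alpha_K(x)=\tau_{|K|}(x)$ for all $K\in\mathcal J$ and all $x$.

(b) For $J\in\mathcal J$, the vector $\xi_J^{x,a}(x',\cdot)$ is a convex combination of the $\mathbf 1_K$ with $K\in\mathcal J$.

Indeed, every $\xi\in[0,1]^N$ equals $\int_0^1\mathbf 1_{\{j:\xi_j>s\}}\,ds$, and these level sets are initial segments when $\xi$ is nonincreasing.

Let $U_i(x)=V^\pi_{\boldsymbol P}(x,i)$ and
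$$\varepsilon=\max_{x\in\mathcal X,\;J\in\mathcal J}\big(S_{|J|}\mathcal V^\pi(x)-S_JU(x)\big).$$
Taking $J=\emptyset$ shows that $\varepsilon\ge0$. Fix $x$, $a$ and $J\in\mathcal J$. Using (b), write
$$\xi_J^{x,a}(x',\cdot)=\sum_{K\in\mathcal J}c_K(x')\mathbf 1_K,\qquad\text{and put}\qquad\widetilde\xi(x',\cdot)=\sum_{K\in\mathcal J}c_K(x')\mathbf 1_{[|K|]}.$$
Then $0\le\widetilde\xi\le1$. For each $x'$, property (a) and the definition of $\varepsilon$ give
$$\sum_j\alpha_j(x')\xi_J^{x,a}(x',j)=\sum_j\alpha_j(x')\widetilde\xi(x',j),$$
$$\sum_j\alpha_j(x')\xi_J^{x,a}(x',j)U_j(x')\ge\sum_j\alpha_j(x')\widetilde\xi(x',j)V_j^\pi(x')-\varepsilon .$$
Hence the inner sum in (3) is at least
$$\sum_{x',j}P(x'|x,a)\alpha_j(x')\widetilde\xi(x',j)\big(r(x,a,x')+\gamma V^\pi_j(x')\big)-\gamma\varepsilon .$$
By (2) and (a), $\widetilde\xi$ has mean $\tau_{|J|}(x)$ under the probabilities $P(x'|x,a)\alpha_j(x')$. By Lemma 13(ii), the last display is therefore at least
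$$L\big(\nu^{(x,a)}_{\mathcal V^\pi};\tau_{|J|}(x)\big)-\gamma\varepsilon .$$
Averaging over $a$ and using (1), we get $S_JU(x)\ge S_{|J|}\mathcal V^\pi(x)-\gamma\varepsilon$. Thus $\varepsilon\le\gamma\varepsilon$, so $\varepsilon=0$.

Together with (i), this proves the statements about minima and the inequalities in (iii). The remaining statements follow from $S_NU=V^\pi=S_N\mathcal V^\pi$, which is Lemma 5(i) applied to $\boldsymbol P$ and to $\boldsymbol P^\star$.

(iv) Apply (i)–(iii) to $M^\pi$. ∎

In particular, $V_1^\pi(x)$ is the worst-case value of $(x,1)$ and $V_N^\pi(x)$ is the best-case value of $(x,N)$. An intermediate atom $V_k^\pi(x)$ is the worst-case value of $(x,k)$ among the kernels of $\Upsilon_\alpha$ that give the values $V_1^\pi(x),\dots,V_{k-1}^\pi(x)$ to the lower substates.

By Proposition 3(iii), the theorem of Achab and Neu is the case of (i) and (ii) with $N=2$, common weights and an $\alpha$-coherent policy. Their coherence corollary extends as follows.

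**Corollary 8 (Coherent risk measures).** Fix $\pi$ and $x$. Let $\phi_1\ge\dots\ge\phi_N\ge0$ satisfy $\sum_i\alpha_i(x)\phi_i=1$. Then
$$\rho(r)=-(1-\gamma)\sum_i\alpha_i(x)\phi_iV_i^\pi(x)$$
is a coherent risk measure of the reward function $r$, in the sense of Artzner et al. (1999).

*Proof.* With $\phi_{N+1}=0$, we have $\sum_i\alpha_i\phi_iU_i=\sum_k(\phi_k-\phi_{k+1})S_kU$. The kernel $\boldsymbol P^\star$ minimizes every term of this sum. Hence $\rho(r)=\max_{\boldsymbol P\in\Upsilon_\alpha}\langle d_{\boldsymbol P},-r\rangle$, where $d_{\boldsymbol P}$ is the normalized discounted occupation measure of $(X_t,A_t,X_{t+1})$ when the initial mode has law $(\alpha_i(x)\phi_i)_i$. These are probability vectors that do not depend on $r$. Such a maximum is monotone, positively homogeneous and subadditive, and satisfies $\rho(r+c)=\rho(r)-c$. ∎

### 4.2 When the order constraint is needed

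The minimum over $\Upsilon_\alpha$ is given by a linear program of polynomial size (Appendix B). By Theorem 7(iii), so is the minimum over $\Lambda_\alpha$ for uniform weights. Among common weights, the uniform ones are the only case in which the two minima always agree.

**Theorem 9 (Non-uniform weights).** Fix common weights $\alpha$ that are not uniform, an index $k\in[N-1]$ and $\gamma\in(0,1)$.

(i) There is a single-action MDP with a state $x_0$ such that
$$\min_{\boldsymbol P\in\Lambda_\alpha}\sum_{i\le k}\alpha_iV_{\boldsymbol P}(x_0,i)<\sum_{i\le k}\alpha_iV_i(x_0).$$

(ii) If $\alpha$ and $\gamma$ are rational, then deciding whether this minimum is at most a given rational number is NP-hard, even for single-action MDPs.

*Proof.* We reduce from Set Splitting, which is NP-complete (Garey and Johnson, 1979, problem SP4). The input is a finite set $Y$ and a nonempty family $\mathcal C$ of nonempty subsets of $Y$. The question is whether $Y$ has a two-colouring in which every $C\in\mathcal C$ contains both colours.

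Below, "pay $z$ and stop" means moving with reward $z$ to a zero-reward absorbing state reserved for the value $z$. Given $\boldsymbol P\in\Lambda_\alpha$, we write $U_i(x)=V_{\boldsymbol P}(x,i)$.

*Step 1: variables.* Choose two weights $\beta<\beta'$. Let $Z$ take the values $-1,0,1$ with probabilities $\beta,\beta'-\beta,\beta$. Let it take the values $2,\dots,N-1$ with the remaining $N-2$ weights as probabilities. Each $y\in Y$ is a state that pays $Z$ and stops.

Consistent rows at $y$ define a coupling of $Z$ with a mode $I\sim\alpha$. Every coupling arises in this way, by drawing the next mode independently from $\alpha$. Put $R_y=U_I(y)=\mathbb E[Z\mid I]$. For nonempty $C\subseteq Y$, let $\omega_C$ be the average of the laws of $R_y$ over $y\in C$.

*Step 2: tests.* A test is a triple $t=(C,\theta,s)$. We use the following tests:

- $(\{y\},\theta,\mathbb P(Z<\theta))$, for $y\in Y$ and $\theta\in\{\frac32,\frac52,\dots,N-\frac32\}$ (there are none if $N=2$);
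- $(C,-1,\beta/|C|)$ and $(C,1,\beta+\beta'-\beta/|C|)$, for $C\in\mathcal C$.

Lemma 13(i) and Jensen's inequality give
$$L(\omega_C;s)\ \ge\ s\theta-\frac1{|C|}\sum_{y\in C}\mathbb E(\theta-R_y)_+\ \ge\ s\theta-\mathbb E(\theta-Z)_+\ =:\ b_t.\tag{4}$$
Call $t$ *tight* if $L(\omega_C;s)=b_t$. This happens exactly when both of the following hold.

(A) $\omega_C((-\infty,\theta))\le s\le\omega_C((-\infty,\theta])$.

(B) For each $y\in C$ and conditionally on each mode, either $Z\le\theta$ almost surely or $Z\ge\theta$ almost surely.

We claim that all tests can be made tight if and only if the instance can be split.

Suppose that all tests are tight. By (B) for the first family, each of the values $2,\dots,N-1$ has at least one mode to itself. The values $-1,0,1$ are therefore carried by at most two modes, which carry no other value. In particular $\mathbb P(R_y\le1)=\beta+\beta'$.

The variable $R_y$ cannot take both values $-1$ and $1$. That would require one mode on which $Z=-1$, one on which $Z=1$, and a third for the value $0$. On the other hand, (A) for the second family shows that each $C\in\mathcal C$ contains some $y$ with $\mathbb P(R_y=-1)>0$ and some $y'$ with $\mathbb P(R_{y'}=1)>0$. Colouring $y$ according to whether $R_y$ takes the value $-1$ thus splits every $C$.

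Conversely, take a splitting with colours $-$ and $+$. Match the values $2,\dots,N-1$ with the modes whose weights they carry.

- For colour $-$, match the mode of weight $\beta$ with $\{Z=-1\}$, and the mode of weight $\beta'$ with $\{Z\in\{0,1\}\}$. These modes have values $-1$ and $\beta/\beta'$.
- For colour $+$, match them with $\{Z=1\}$ and $\{Z\in\{-1,0\}\}$. They have values $1$ and $-\beta/\beta'$.

Then (B) holds for every test, and (A) holds for the first family. Each $\omega_C$ with $C\in\mathcal C$ has mass at least $\beta/|C|$ at both $-1$ and $1$, which gives (A) for the second family. The claim follows.

*Step 3: the MDP.* Put $\tau=\tau_k$ and
$$\epsilon=\tfrac12\min\{|\alpha_J-\tau|:\ J\subseteq[N],\ \alpha_J\ne\tau\}.$$
Note that $0<2\epsilon\le\min(\tau,1-\tau)$. Each test $t=(C,\theta,s)$ becomes a state that

- moves with zero reward to each $y\in C$ with probability $\epsilon/|C|$;
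- pays $-N$ and stops with probability $\tau-\epsilon s$;
- pays $N$ and stops with probability $1-\tau-\epsilon(1-s)$.

The state $x_0$ moves with zero reward to a uniformly chosen test.

The quantile function of the one-step law $\nu_U^t$ takes values in $[-N,N]$. It equals $-N$ below $\tau-\epsilon$ and $N$ above $\tau+\epsilon$. Hence $L(\nu_U^t;\sigma)\ge L(\nu_U^t;\tau)$ whenever $|\sigma-\tau|\ge2\epsilon$. By (2), (3) and Lemma 13(ii), every $J\subseteq[N]$ satisfies
$$S_JU(t)\ge L(\nu_U^t;\alpha_J)\ge L(\nu_U^t;\tau)=-N(\tau-\epsilon s)+\epsilon\gamma L(\omega_C;s).$$
By (3), $S_kU(x_0)$ is $\gamma$ times the average over $t$ of convex combinations of the numbers $S_JU(t)$. Therefore
$$S_kU(x_0)\ \ge\ \gamma\operatorname*{avg}_t\big[-N(\tau-\epsilon s)+\epsilon\gamma L(\omega_C;s)\big]\ \ge\ \gamma\operatorname*{avg}_t\big[-N(\tau-\epsilon s)+\epsilon\gamma b_t\big]\ =:\ c.$$
For any couplings at the variables, the first inequality becomes an equality if we use the rows of Lemma 6 at the tests and mode-preserving rows at $x_0$. By (4), the second is an equality exactly when all tests are tight.

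The minimum over the compact set $\Lambda_\alpha$ is thus at most $c$ if and only if the instance can be split. The MDP and $c$ are computable in polynomial time, which proves (ii).

For (i), take $Y=\{y,y'\}$ and $\mathcal C=\{Y\}$. This instance can be split, so the minimum is $c$. Under $\boldsymbol P^\star$, the variables $R_y$ and $R_{y'}$ have the same law, namely the projection of the law of $Z$. By Step 2 the tests cannot all be tight, so $S_k\mathcal V(x_0)>c$. ∎

## 5. The BAVaR–AVaR gap

In this section the MDP has a single action, and we drop $a$ and $\pi$ from the notation. Through $M^\pi$, the upper bounds apply to $\mathcal Q^\pi$ and $\mu_\pi$ for every policy in every MDP.

Let $\mu^x$ be the law of the return from $x$, and let $\Delta$ be the largest diameter of the supports of the $\mu^x$. Put
$$\eta^x=\sum_i\alpha_i(x)\delta_{V_i(x)},\qquad \nu^x=\nu^x_{\mathcal V}=(\mathcal T\eta)^x,\qquad g(x,\tau)=L(\eta^x;\tau)-L(\mu^x;\tau).$$
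The BAVaRs are the AVaRs of $\eta^x$. At the levels $\tau_k(x)$ they are the normalized robust values of Theorem 7. By Lemma 5(i), $\eta^x$ and $\mu^x$ have the same mean. The left BAVaR therefore exceeds the left AVaR by $g(x,\tau)/\tau$, and the right BAVaR falls short of the right AVaR by $g(x,\tau)/(1-\tau)$. Achab and Neu showed that $g(x,\tau_1)\ge0$ in their setting.

### 5.1 Upper bound

Adding up the $W_1$ errors of successive projections would cost a factor $1/(1-\gamma)$. We show that the *squared* Cramér errors add up instead. This was suggested by the square-root error estimate of Kuznetsov (1976) for numerical schemes for conservation laws, which also alternate exact evolution with cell averaging.

**Theorem 10 (Upper bound on the gap).** Let $h=\max_{x,i}\alpha_i(x)$. For all $x$ and $\tau\in[0,1]$,
$$\ell_2^2(\eta^x,\mu^x)\le\frac{h^2\Delta}{4(1-\gamma)},\qquad 0\le2g(x,\tau)\le W_1(\eta^x,\mu^x)\le\Delta\min\Big\{1,\frac{h}{2\sqrt{1-\gamma}}\Big\}.$$

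*Proof.* *Supports and sign.* By Theorem 7(i) and Lemma 5(i), $\eta^x$ is the law of a conditional expectation of $G\sim\mu^x$. It is therefore supported in the convex hull of the support of $\mu^x$. So is $\nu^x$, because $\mu=\mathcal T\mu$. Jensen's inequality and Lemma 13(i) give $g\ge0$. The function $F^{-1}_{\eta^x}-F^{-1}_{\mu^x}$ has integral zero, so its positive part has integral $W_1/2$. Hence $2g\le W_1$.

*One projection.* We use the energy identity (see Székely and Rizzo, 2013)
$$\ell_2^2(\nu,\mu)=\mathbb E|Z-Y|-\tfrac12\mathbb E|Z-Z'|-\tfrac12\mathbb E|Y-Y'|,\tag{5}$$
where $Z,Z'\sim\nu$ and $Y,Y'\sim\mu$ are independent. It follows from $\mathbb E|Z-Y|=\int(F_\nu+F_\mu-2F_\nu F_\mu)$.

Let $u$ and $\bar u$ be the quantile functions of $\nu^x$ and $\eta^x$. On each cell, $\bar u$ is the average of $u$. Take $\mu=\mu^x$ in (5) and replace $\nu^x$ by $\eta^x$. The first term does not increase, by Jensen's inequality, and the third is unchanged.

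For the second term, write
$$\mathbb E|Z-Z'|=\sum_{i,j}\iint_{\Gamma_i\times\Gamma_j}|u(s)-u(s')|\,ds\,ds'.$$
If $i\ne j$, then $u(s)-u(s')$ has constant sign on $\Gamma_i\times\Gamma_j$, so the integral is the same for $u$ and $\bar u$. If $i=j$, the integral vanishes for $\bar u$. For $u$ it is at most $\alpha_i(x)^2o_i/2$, where $o_i$ is the oscillation of $u$ on the interior of $\Gamma_i$. Indeed, two independent copies of a variable with range of length $o_i$ and distribution function $F$ have mean distance $2\int F(1-F)\le o_i/2$. Since $\sum_io_i\le\Delta$, we obtain
$$\ell_2^2(\eta^x,\mu^x)\le\ell_2^2(\nu^x,\mu^x)+h^2\Delta/4 .$$

*One Bellman step.* The function $\ell_2^2$ is jointly convex, and the map $z\mapsto r+\gamma z$ multiplies it by $\gamma$. As in Rowland et al. (2018), this gives
$$\ell_2^2(\nu^x,\mu^x)\le\gamma\max_{x'}\ell_2^2(\eta^{x'},\mu^{x'}).$$
Combining the last two displays and maximizing over $x$ proves the Cramér bound. Finally, $\eta^x$ and $\mu^x$ lie in a common interval of length $\Delta$. So $W_1\le\Delta$, and $W_1\le\sqrt\Delta\,\ell_2$ by the Cauchy–Schwarz inequality. ∎

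### 5.2 Lower bound for all common weights

**Theorem 11 (Lower bound on the gap).** Let $\gamma\in[0,1)$, $H=1/(1-\gamma)$ and $N\ge1$, and let $\alpha$ be any common weights. There is a single-action MDP with rewards in $\{0,1\}$, hence with $\Delta\le H$, and there are a state $x_0$ and a level $\tau$ such that
$$g(x_0,\tau)\ge\frac{H}{2304}\min\Big\{1,\frac{\sqrt H}{N}\Big\}.$$

The proof treats the risk level as a martingale, as in Pflug and Pichler (2016). Here this martingale is confined to the grid $\{\tau_0,\dots,\tau_N\}$. A crossing argument in the style of Doob shows that it cannot follow a random walk with finer steps.

*Proof.* Assume first that $H\ge64$. Put
$$n=\lfloor\sqrt H/8\rfloor,\qquad T=32n^2,\qquad\lambda=1/\lceil N/n\rceil,\qquad w=\lambda/(8n).$$
Then $n\ge\sqrt H/16$ and $T\le H/2$. It follows that
$$\gamma^T\ge1-T/H\ge\tfrac12,\qquad\lambda\ge\tfrac12\min\{1,n/N\}\ge\tfrac1{32}\min\{1,\sqrt H/N\}.\tag{6}$$
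Cut $[0,1]$ into intervals of length $\lambda$. The interior $(b_-,b_+)$ of one of them contains at most $(N-1)\lambda<n$ grid points, so it meets at most $n$ cells. Let $p_0$ be its midpoint.

*Step 1: the MDP.* Let $(p_t)$ be the symmetric random walk that starts at $p_0$, has steps $\pm w$ and is absorbed at $b_\pm$. For $t\le T$ the state is $X_t=(t,p_t)$, and the first $T$ rewards are zero. From $(T,p)$ the process enters, with probability $p$, an absorbing state with reward $0$. Otherwise it receives reward $1$ and enters an absorbing state with reward $1$. Put $x_0=(0,p_0)$ and $\tau=p_0$.

The return from $x_0$ is nonnegative and vanishes with probability $\mathbb Ep_T=p_0$. Thus $L(\mu^{x_0};p_0)=0$. The one-step law at $(T,p)$ is $p\delta_0+(1-p)\delta_H$, so
$$S_k\mathcal V(T,p)=H(\tau_k-p)_+ .$$

*Step 2: a martingale on the grid.* Let $x=(t,p)$ with $t<T$. For the ordered kernel $\boldsymbol P^\star$, write $\xi^x_{[k]}(x',\cdot)$ as a convex combination $\sum_{l=0}^Nc(l|x,k,x')\mathbf 1_{[l]}$. Equations (2) and (3) become
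$$\tau_k=\sum_{x',l}P(x'|x)\,c(l|x,k,x')\,\tau_l,\qquad S_k\mathcal V(x)=\gamma\sum_{x',l}P(x'|x)\,c(l|x,k,x')\,S_l\mathcal V(x').$$
Choose a random index $K_0$ so that $\tau_{K_0}$ has mean $p_0$ and is an endpoint of the cell containing $p_0$. Then draw $K_{t+1}\sim c(\cdot|X_t,K_t,X_{t+1})$.

Both $M_t=\tau_{K_t}$ and $p_t$ are martingales for the filtration of $(X_t,K_t)$, and both have mean $p_0$. The function $L(\eta^{x_0};\cdot)$ interpolates the values $S_k\mathcal V(x_0)$ linearly. Hence, with $e=\mathbb E|M_T-p_T|$,
$$g(x_0,p_0)=\mathbb E\,S_{K_0}\mathcal V(x_0)=\gamma^TH\,\mathbb E(M_T-p_T)_+=\tfrac12\gamma^THe.\tag{7}$$

*Step 3: crossings.* Let $z_i$ be the midpoint of the cell $\Gamma_i$. The quantity
$$|M_{t+1}-z_i|-|M_t-z_i|-\operatorname{sign}(M_t-z_i)(M_{t+1}-M_t)$$
equals $2|M_{t+1}-z_i|\ge\alpha_i$ if the step crosses $z_i$, and equals zero otherwise. Summing over $t<T$ and taking expectations gives
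$$\alpha_i\,\mathbb E[\text{number of crossings of }z_i]\le\mathbb E|M_T-z_i|-\mathbb E|M_0-z_i|\le\mathbb E|M_T-p_0|\le e+\lambda/2,$$
where we used $\mathbb E|M_0-z_i|\ge|p_0-z_i|$.

Let $f_t$ be $M_t$ clipped to $[b_-,b_+]$. Then $|f_{t+1}-f_t|$ is at most the total length of the crossed cells that meet $(b_-,b_+)$. Therefore
$$\sum_{t<T}\mathbb E|f_{t+1}-f_t|\le n(e+\lambda/2).\tag{8}$$

*Step 4: correlation with the walk.* Let $Y_t=p_t-p_0$, so that $|Y_t|\le\lambda/2$. The walk starts $4n$ steps away from each barrier, so its mean absorption time is $16n^2=T/2$. By Markov's inequality it is absorbed by time $T$ with probability at least $1/2$. Hence $\mathbb EY_T^2\ge\lambda^2/8$. As $|f_T-p_T|\le|M_T-p_T|$, we get
$$\mathbb E[f_TY_T]\ge\lambda^2/8-\lambda e/2 .$$

Since $Y$ is a martingale with $Y_0=0$, we also have
$$\mathbb E[f_TY_T]=\sum_{t<T}\mathbb E\big[(f_{t+1}-f_t)(Y_{t+1}-Y_t)\big]+\sum_{t<T}\mathbb E\big[Y_t(f_{t+1}-f_t)\big].$$
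By (8), the first sum is at most $wn(e+\lambda/2)=\lambda e/8+\lambda^2/16$.

For the second sum, write $f_t=M_t-(M_t-b_+)_++(b_--M_t)_+$. The two positive parts are nonnegative submartingales. The expected sum of the absolute conditional drifts of $f$ is therefore at most
$$\mathbb E(M_T-b_+)_++\mathbb E(b_--M_T)_+\le e.$$
So the second sum is at most $\lambda e/2$.

Combining these bounds gives $\lambda^2/16\le9\lambda e/8$, that is, $e\ge\lambda/18$. By (6) and (7), $g(x_0,p_0)\ge H\lambda/72$, and the claim follows.

If $H<64$, use the same MDP with $T=0$ and with $p_0$ the midpoint of a widest cell. Then $e\ge1/(2N)$, and (7) gives $g(x_0,p_0)\ge H/(4N)\ge H\sqrt H/(32N)$. ∎

For rewards in $[0,1]$, Theorems 10 and 11 give
$$\inf_{\text{common }\alpha}\ \sup_{\text{MDP}}\ \max_{x,\tau}g(x,\tau)\ \asymp\ \frac1{1-\gamma}\min\Big\{1,\frac1{N\sqrt{1-\gamma}}\Big\},$$
with absolute constants. The same holds for the $W_1$ error. Uniform weights attain this order.

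### 5.3 State-dependent weights

Weights adapted to the MDP escape Theorem 11, and Theorem 7 still applies to them. The next result uses the classical second-order approximation of a convex function by chords (see Rote, 1992).

**Proposition 12 (Second-order gap).** For every single-action MDP and every $N$, there are state-dependent weights such that, for all $x$ and $\tau$,
$$0\le g(x,\tau)\le\frac{\Delta}{4N^2(1-\gamma)}.$$

*Proof.* We may assume $\Delta>0$. Complete the graph of $F^{-1}_{\mu^x}$ by vertical segments at its jumps. Along this curve, with coordinates $(s,z)$, the quantity $s+z/\Delta$ increases continuously by at most $2$. Cut the curve into $N$ arcs with equal increments.

An arc of width $d$ and height $o$ satisfies $d+o/\Delta\le2/N$, hence $d\cdot o\le\Delta/N^2$. Over its interval, the chord of $L(\mu^x;\cdot)$ exceeds that function by at most $d\cdot o/4\le\Delta/(4N^2)$. Take these intervals as the cells at $x$. Discard the empty ones and subdivide others to restore their number; this does not increase the error.

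Let $\varepsilon=\max_{x,\tau}g(x,\tau)$. By Lemma 13(i), for all $x$ and $q$,
$$\int(q-z)_+\,d\eta^x(z)\ge\int(q-z)_+\,d\mu^x(z)-\varepsilon .$$
Applying $\mathcal T$ gives the same inequality for $\nu^x$, with $\gamma\varepsilon$ in place of $\varepsilon$. By Lemma 13(i) again, $L(\nu^x;\cdot)\le L(\mu^x;\cdot)+\gamma\varepsilon$. Since $L(\eta^x;\cdot)$ is the linear interpolant of $L(\nu^x;\cdot)$, we obtain $\varepsilon\le\gamma\varepsilon+\Delta/(4N^2)$. ∎

For $N>1/(12(1-\gamma))$, this is below the bound $3\Delta/N$ on the error in $L$ that follows from the moment guarantee of Section 2.3. It is an existence statement, because the weights depend on the laws $\mu^x$.

## 6. Numerical illustrations

The following values are exact.

**More atoms.** Take the two-state example of Achab and Neu with its risky policy. The rewards at $x_1$ and $x_2$ are $1/2$ and $5/2$, the next state is uniform, and $\gamma=1/2$. The returns are uniform on $[1,3]$ and on $[3,5]$. For uniform weights, substitution in Definition 2 gives
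$$V_i(x_1)=1+\frac{2i-1}N,\qquad V_i(x_2)=3+\frac{2i-1}N .$$
The $W_1$ error is $1/(2N)$, while Theorem 10 guarantees $\sqrt2/N$.

**A policy that is not coherent.** Let $\gamma>0$ and $\alpha=(1/2,1/2)$. The state $x_0$ leads to $x_1$ with zero reward. At $x_1$, the policy chooses uniformly between two actions, which pay $0$ and $1$ and stop. Then $\mathcal Q^\pi(x_0,\cdot)=(0,\gamma)$. Yet every consistent kernel on $\mathcal X\times[2]$ gives both substates of $x_0$ the value $\gamma/2$.

So the coherence hypothesis cannot simply be deleted from the original theorem. Theorem 7 accounts for both quantities. The robust value is $\mathcal V^\pi(x_0)=(\gamma/2,\gamma/2)$, and $\mathcal Q^\pi$ is the robust value when modes are attached to state-action pairs.

**Deleting the order constraint.** Let $\gamma>0$ and $\alpha=(1/3,2/3)$. The state $y$ pays $1$ with probability $1/3$, pays $0$ otherwise, and stops. The state $x$ moves to $y$ with zero reward with probability $1/2$, and otherwise pays $\gamma$ and stops. Then $\mathcal V(y)=(0,1/2)$ and $V_1(x)=\gamma/4$. A consistent but unordered kernel can give the substates of $y$ the values $(1,0)$ and send $(x,1)$ to $(y,2)$ with probability one. The value of $(x,1)$ then drops to $0$.

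## 7. Conclusion

The atoms computed by 2-Wasserstein distributional DP are the values of a robust MDP, for any number of atoms, any weights and any stationary policy. Among common weights, the uniform ones are distinguished in two ways. They alone make the order constraint unnecessary, and they achieve the best worst-case order of the BAVaR–AVaR gap.

Our results concern policy evaluation. They do not remove the balanced-MDP assumption under which Achab and Neu solve the safe and risky control problems. We also leave open whether the factor $1/(1-\gamma)$ in Proposition 12 is necessary.

## Appendix A. Duality for integrated quantiles

The following facts are classical (Rockafellar and Uryasev, 2000; Ogryczak and Ruszczyński, 2002).

**Lemma 13 (Dual formulas).** Let $Z\sim\nu$, $\tau\in[0,1]$ and $q\in\mathbb R$.

(i) We have $L(\nu;\tau)+\mathbb E(q-Z)_+\ge\tau q$, with equality if and only if $\mathbb P(Z<q)\le\tau\le\mathbb P(Z\le q)$. Consequently
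$$L(\nu;\tau)=\max_q\{\tau q-\mathbb E(q-Z)_+\},\qquad\mathbb E(q-Z)_+=\max_\tau\{\tau q-L(\nu;\tau)\}.$$

(ii) If $\xi$ is a $[0,1]$-valued random variable with mean $\tau$, then $\mathbb E[\xi Z]\ge L(\nu;\tau)$.

*Proof.* (i) With $u=F_\nu^{-1}$, the difference between the two sides is
$$\int_0^\tau(u-q)_++\int_\tau^1(q-u)_+ .$$
This is nonnegative and vanishes exactly under the stated condition.

(ii) Take expectations in $\xi Z\ge\xi q-(q-Z)_+$ and maximize over $q$. ∎

## Appendix B. A linear program for robust evaluation

**Proposition 14 (Linear program).** Put $s_0(x)=0$. Maximize $\sum_x\sum_{k\in[N]}s_k(x)$ over the variables $s,q,v$, subject to
$$s_k(x)\le\sum_a\pi(a|x)\Big(\tau_k(x)\,q_{x,a,k}+\sum_{x'}P(x'|x,a)\,v_{x,a,k,x'}\Big),$$
$$v_{x,a,k,x'}\le\tau_l(x')\big(r(x,a,x')-q_{x,a,k}\big)+\gamma s_l(x')\qquad(0\le l\le N).$$
This program has $O(|\mathcal X|^2|\mathcal A|N^2)$ constraints. It has an optimal solution, and every optimal solution satisfies $s_k(x)=S_k\mathcal V^\pi(x)$.

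*Proof.* Define
$$(\Phi s)_k(x)=\sum_a\pi(a|x)\max_{q}\Big\{\tau_k(x)q+\sum_{x'}P(x'|x,a)\min_{0\le l\le N}\big[\tau_l(x')(r(x,a,x')-q)+\gamma s_l(x')\big]\Big\}.$$
The expression in braces is piecewise linear in $q$. It is bounded above, as one sees by taking $l=0$ for $q\le0$ and $l=N$ for $q\ge0$. So the maximum is attained, and $s$ extends to a feasible point exactly when $s\le\Phi s$. The map $\Phi$ is monotone and is a $\gamma$-contraction in the supremum norm.

Let $s_k^\star=S_k\mathcal V^\pi$. Because $\mathcal V^\pi$ is sorted, the inner minimum at $s^\star$ equals
$$-\sum_j\alpha_j(x')\big(q-r(x,a,x')-\gamma V_j^\pi(x')\big)_+ .$$
Lemma 13(i) and (1) then give $\Phi s^\star=s^\star$. Hence $s^\star$ is feasible, and every feasible $s$ satisfies $s\le\Phi^ns\to s^\star$. ∎

## References

- M. Achab. *Ranking and risk-aware reinforcement learning.* PhD thesis, Institut Polytechnique de Paris, 2020.
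- M. Achab and G. Neu. Robustness and risk management via distributional dynamic programming. arXiv:2112.15430, 2021.
- P. Artzner, F. Delbaen, J.-M. Eber and D. Heath. Coherent measures of risk. *Mathematical Finance*, 1999.
- D. M. Baker. Quantizations of probability measures and preservation of the convex order. *Statistics & Probability Letters*, 2015.
- M. G. Bellemare, W. Dabney and R. Munos. A distributional perspective on reinforcement learning. *ICML*, 2017.
- J. Bringas Miranda, A. Garivier and O. Cappé. Distributional reinforcement learning via Bellman-closed statistics. arXiv:2612.18265, 2026.
- Y. Chow, A. Tamar, S. Mannor and M. Pavone. Risk-sensitive and robust decision-making: a CVaR optimization approach. *NeurIPS*, 2015.
- W. Dabney, M. Rowland, M. G. Bellemare and R. Munos. Distributional reinforcement learning with quantile regression. *AAAI*, 2018.
- M. R. Garey and D. S. Johnson. *Computers and Intractability.* Freeman, 1979.
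- J. Grand-Clément, N. Si and S. Wang. Dynamic programming-compatible uncertainty sets in robust Markov decision processes. arXiv:2411.08435, 2024.
- J. L. Hau, E. Delage, M. Ghavamzadeh and M. Petrik. On dynamic programming decompositions of static risk measures in Markov decision processes. *NeurIPS*, 2023.
- G. Iyengar. Robust dynamic programming. *Mathematics of Operations Research*, 2005.
- N. N. Kuznetsov. Accuracy of some approximate methods for computing the weak solutions of a first-order quasi-linear equation. *USSR Computational Mathematics and Mathematical Physics*, 1976.
- T. Morimura, M. Sugiyama, H. Kashima, H. Hachiya and T. Tanaka. Nonparametric return distribution approximation for reinforcement learning. *ICML*, 2010.
- A. Nilim and L. El Ghaoui. Robust control of Markov decision processes with uncertain transition matrices. *Operations Research*, 2005.
- W. Ogryczak and A. Ruszczyński. Dual stochastic dominance and related mean-risk models. *SIAM Journal on Optimization*, 2002.
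- G. Pflug and A. Pichler. Time-consistent decisions and temporal decomposition of coherent risk functionals. *Mathematics of Operations Research*, 2016.
- R. T. Rockafellar and S. Uryasev. Optimization of conditional value-at-risk. *Journal of Risk*, 2000.
- G. Rote. The convergence rate of the sandwich algorithm for approximating convex functions. *Computing*, 1992.
- M. Rowland, M. G. Bellemare, W. Dabney, R. Munos and Y. W. Teh. An analysis of categorical distributional reinforcement learning. *AISTATS*, 2018.
- S. Stanko and K. Macek. Risk-averse distributional reinforcement learning: a CVaR optimization approach. *IJCCI*, 2019.
- G. J. Székely and M. L. Rizzo. Energy statistics: a class of statistics based on distances. *Journal of Statistical Planning and Inference*, 2013.
- W. Wiesemann, D. Kuhn and B. Rustem. Robust Markov decision processes. *Mathematics of Operations Research*, 2013.
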